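\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Exact Average Peak Age behind a Priority Processor, and Polynomial-Time Evaluation of Poisson Priority Queues with a Finite Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a computing enabled Internet of Things (IoT) network, updates from $J$ sensors pass through a non-preemptive priority processor and then a first-come-first-served transmitter. The wait at the transmitter has so far been approximated. For independent Poisson sensors, general service laws with finite second moments and loads below one, we determine this wait and the average peak age of information exactly, through $J$ nested kernel equations and one invariant law. We then study general systems in which $J$ unbounded Poisson buffers are served by static priority, service is coupled to a finite environment, each step has a deterministic or exponential duration, and packets are reinserted only at the current or a higher priority. Expected cycle rewards in such systems can be computed to $b$ bits in deterministic time polynomial in $b$, the input length and the logarithm of a given moment bound on the cycle length. The key is an extension of the Dmitriev--Dynkin eigenvalue bound to semi-Markov kernels. For fixed $c$, this gives polynomial-time algorithms at every stable load for the $M/M/c$ queue with any number of priority classes and class-dependent rates, and for slotted $c$-server SRPT with job sizes $1,\dots,J$. For the IoT tandem with deterministic processing and mixed-Erlang transmission, the time is also polynomial in the service parameters and in $1/(1-\rho)$, where $\rho$ is the larger load. Allowing reinsertion at a lower priority makes the general problem \#P-hard.
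\end{abstract}

\section{Introduction}
Many IoT applications act on the most recent update they have received. The age of information (AoI) \cite{Kaul} and its peak value (PAoI) \cite{Costa} measure how old that update is. When raw data are compressed or analyzed before transmission, each update passes through two shared queues, and both contribute to its age.

Xu, Yang, Wang and Quek \cite{Xu} modeled this system as a priority $M/G/1$ processor followed by a first-come-first-served (FCFS) transmitter. They found every term of the average PAoI except the wait at the transmitter, which they replaced by a maximum-entropy approximation. The difficulty is that the transmitter's backlog depends on the order in which the classes leave the processor. It is therefore coupled to all $J$ buffers, and the natural Markov chain has $J+1$ unbounded coordinates.

The same difficulty arises in multi-server priority queues. If service rates differ between classes, the capacity left for one class depends on which other classes are in service. The exact analyses known to us treat two classes, a single server or a common service rate. For multi-server shortest-remaining-processing-time (SRPT) scheduling, the known analysis gives bounds.

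In this paper we treat the transmitter, or the set of busy servers, as an environment driven by the priority buffers, and we eliminate the buffers one at a time without approximation. Our contributions are as follows.
\begin{itemize}
\item For independent Poisson sensors, general service laws with finite second moments and loads below one, we determine the law of each sensor's wait at the transmitter, and hence its average PAoI (Theorem~\ref{th:paoi}). The answer is a recursion of kernels whose number of variables does not grow with $J$.
\item For a finite environment and deterministic or exponential step durations, we evaluate the recursion to error $\delta$ in time polynomial in the input length, $\log(1/\delta)$ and $\log H$. Here $H$ is a given bound on the third moment of the cycle length (Theorem~\ref{th:alg}). The buffers are not truncated, and cycles may be exponentially long.
\item For fixed $c$, we obtain polynomial-time algorithms for the $J$-class $M/M/c$ priority queue, preemptive or not, and for slotted SRPT on $c$ servers with integer sizes up to $J$. The load enters only through its bit length (Corollary~\ref{cor:multi}). For the tandem with deterministic processing and mixed-Erlang transmission, the time is polynomial in $J$, $\log(1/\delta)$, the normalized service parameters and the inverse load gaps (Corollary~\ref{cor:tandem}).
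\end{itemize}
Our results concern evaluation. We do not solve the rate optimization problem of \cite{Xu}, and we report no implementation.

Section II reviews earlier work and Section III gives the model. Section IV derives the average PAoI. Section V presents the algorithm and its applications, and Section VI concludes.

\section{Related Work}
For one server, the average PAoI of several sources is known under FCFS \cite{Huang} and under static priority \cite{XuGautam}. With unbounded buffers and FCFS order within each class, the latter reduces to Cobham's formula \cite{Cobham}. Tandems are much harder. The single-class $M/G/1\to\cdot/M/1$ queue was solved by a boundary value method \cite{Blanc}, and tail bounds for general tandems appear in \cite{Ciucu}. We know of no exact result for the model of \cite{Xu} with general $J$.

The $M/M/c$ queue with two classes and unequal rates is solved in \cite{Gail,Wang,Selen}. Arbitrarily many classes are treated in \cite{Sleptchenko} for one server, and in \cite{Zuk} for a common service rate. Grosof, Scully and Harchol-Balter \cite{Grosof} bound the mean response time of multi-server SRPT.

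The closest method is the recursive dimensionality reduction of Harchol-Balter, Osogami, Scheller-Wolf and Wierman \cite{RDR}. It summarizes the higher classes by their busy periods and fits phase-type laws to a few moments of those periods. It is an approximation, and its state space grows with each class. We keep its order of elimination, which goes back to classical completion-time arguments \cite{Jaiswal}, and combine it with the first-passage equation of Neuts \cite{Neuts}. What we add is an exact recursion for any $J$ and a proof that the recursion can be evaluated in polynomial time.

For a single unbounded counter with finite control, Stewart, Etessami and Yannakakis \cite{SEY} approximate termination probabilities in polynomial time by Newton's method. Our error-halving argument for Newton's method is that of Esparza, Kiefer and Luttenberger \cite{EKL}. Evaluating matrix functions by contour quadrature is also standard \cite{HHT}. The step that lets these tools pass through $J$ counters is Lemma~\ref{lem:sector}. Its zero-duration case is the bound of Dmitriev and Dynkin \cite{DD}, and its one-state case is the known fact that Bernstein functions preserve sectors \cite{SSV}.

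\section{System Model}
\subsection{Network Model}
Sensors $S_1,\dots,S_J$ generate packets by independent Poisson processes of rates $\lambda_j>0$. Put $\Lambda=\sum_j\lambda_j$. The processor is non-preemptive, gives priority to smaller indices, and is FCFS within each sensor. Processed packets join an FCFS transmitter. All buffers are unbounded.

A packet of $S_j$ needs processing time $Z_j^P$ and transmission time $Z_j^T$. These pairs are independent across packets and independent of the arrivals. The two times of one packet may be dependent, and both have finite second moments. We assume
\[
\rho_P=\sum_j\lambda_j\E Z_j^P<1,\qquad \rho_T=\sum_j\lambda_j\E Z_j^T<1,
\]
and write $\rho_{1:j}=\sum_{i\le j}\lambda_i\E Z_i^P$, with $\rho_{1:0}=0$.

\begin{remark}
In \cite{Xu}, one Rayleigh fading draw fixes the rate for a whole packet. Taken literally, this gives $\E Z_j^T=\infty$, because the integrand in \cite[Theorem 2]{Xu} decays like $1/t$. Stability needs some modification, such as a minimum rate. We therefore take the law of $Z_j^T$ as given.
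\end{remark}

\subsection{Age of Information}
The age of $S_j$ is the time since the generation of its most recently delivered packet. Let $A_j$ be the long-run average of the ages just before deliveries from $S_j$. Let $W_j^P$ and $W_j^T$ be the stationary waits of its packets in the two queues.

\subsection{Priority Systems with an Environment}
A \emph{priority system} has $J$ buffers, fed by independent Poisson processes of rates $\lambda_j\ge0$, and an environment in a standard Borel space $\mathcal E$. It evolves by \emph{moves}, made at \emph{epochs}. The \emph{level} of an epoch is the smallest index of a nonempty buffer, or $J+1$ if all buffers are empty.

There are finitely many moves $a$. Each has a level $h(a)$, a kernel $Q_a(x;dy,dt)$ and an insertion vector $m(a)\in\mathbb N^J$ satisfying
\begin{equation}\label{eq:push}
m_i(a)=0\qquad\text{for } i>h(a).
\end{equation}
At an epoch of level $h$ with environment $x$, the system draws $(a,y,t)$ from the kernels with $h(a)=h$. Their total mass is at most one, and any missing mass kills the system. One packet is removed from buffer $h$ if $h\le J$. Then $m_i(a)$ packets are inserted into each buffer $i$, and the environment becomes $y$. The next epoch occurs after time $t\ge0$, during which the Poisson arrivals continue.

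We compose kernels by adding their durations:
\[
(K*K')(x;dz,du)=\int K(x;dy,dt)\,K'(y;dz,du-t).
\]
We write $\bar K(x;dy)$ for $K$ with the time integrated out.

\section{Average Peak Age of Information}
We start from the decomposition used in \cite{Xu}.
\begin{lemma}\label{lem:decomp}
The average PAoI of $S_j$ is
\begin{align}\label{eq:paoi}
A_j={}&\frac1{\lambda_j}+\E Z_j^P+\E Z_j^T+\E W_j^T\nonumber\\
&+\frac{\sum_i\lambda_i\E[(Z_i^P)^2]}{2(1-\rho_{1:j-1})(1-\rho_{1:j})}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Packets of one sensor are delivered in order, so each peak is an interarrival time plus a system time. The last term is Cobham's formula for $\E W_j^P$ \cite{Cobham}. The long-run average of the transmitter waits is shown to exist in Appendix~\ref{app:paoi}.
\end{IEEEproof}

It remains to find $\E W_j^T$. We first solve a general priority system.

\subsection{Calculation of the Passage Kernels}
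Let $1\le j\le J$ and $h(a)\ge j$. The \emph{$j$-passage} begun by move $a$ ends at the first later epoch at which both of the following hold:
\begin{itemize}
\item buffers $1,\dots,j-1$ are empty;
\item buffer $j$ is empty if $h(a)>j$, or holds one packet fewer than before the move if $h(a)=j$.
\end{itemize}
A $0$-passage is a single move. A \emph{round} is a $J$-passage begun at level $J+1$.

Let $K_{a,j}(x;dy,dt)$ be the probability that, from environment $x$ at level $h(a)$, move $a$ is drawn and its $j$-passage ends in $dy$ after time $dt$. Thus $K_{a,0}=Q_a$. Put $G_j=\sum_{h(a)=j}K_{a,j}$ and
\begin{align*}
K_{a,j-1}^{[k]}(x;dy,dt)&=e^{-\lambda_jt}\frac{(\lambda_jt)^k}{k!}K_{a,j-1}(x;dy,dt),\\
\Psi_{a,j}(X)&=\sum_{k\ge0}K_{a,j-1}^{[k]}*X^{*(k+m_j(a))},\\
L_{h,j}&=\sum_{h(a)=h}\ \sum_{k\ge0}\bar K_{a,j-1}^{[k]}\sum_{u=0}^{k+m_j(a)-1}\bar G_j^{\,u}.
\end{align*}

\begin{theorem}\label{th:elim}
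In a priority system, the following hold for $j=1,\dots,J$.

(a) $G_j$ is the minimal nonnegative solution of the first equation below, and the second holds whenever $h(a)\ge j$:
\begin{equation}\label{eq:forward}
G_j=\sum_{h(a)=j}\Psi_{a,j}(G_j),\qquad K_{a,j}=\Psi_{a,j}(G_j).
\end{equation}

(b) Start a round with environment law $\nu$. Let $\pi_h(dx)$ be the expected number of its moves started at level $h$ with environment in $dx$. Then $\pi_{J+1}=\nu$ and
\begin{equation}\label{eq:backward}
\pi_j=\Big(\sum_{h>j}\pi_hL_{h,j}\Big)\sum_{r\ge0}L_{j,j}^{\,r}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:elim}.
\end{IEEEproof}

\subsection{Calculation of $\E[W_j^T]$}
For the tandem, let $x\ge0$ be the transmitter's backlog when the processor starts a packet. There is one move for each level $h$, which we also call $h$, and there are no insertions. For $h\le J$, let $Q_h(x;\cdot)$ be the law of
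\[
\big((x-Z_h^P)^++Z_h^T,\ Z_h^P\big).
\]
Put $Q_{J+1}=\sum_{h\le J}(\lambda_h/\Lambda)Q_h$. This move processes a packet that finds the processor idle, so a round is a busy period of the processor. Finally, let $\Theta(x;\cdot)$ be the law of $(x-I)^+$, where $I$ is exponential with rate $\Lambda$.

\begin{theorem}\label{th:paoi}
Under the assumptions of Section III-A, the Markov kernel $\bar K_{J+1,J}\Theta$ given by \eqref{eq:forward} has a unique invariant law $\nu$. Obtain $\pi_j$ from $\nu$ by \eqref{eq:backward}. Then
\[
\nu_j=(1-\rho_P)\Big(\nu+\frac{\Lambda}{\lambda_j}\pi_j\Big)
\]
is a probability law, and $W_j^T$ is distributed as $(X-Z_j^P)^+$, with $X\sim\nu_j$ independent of $Z_j^P$. In particular, $A_j$ is given by \eqref{eq:paoi} with
\begin{equation}\label{eq:wait}
\E W_j^T=\int\E(x-Z_j^P)^+\,\nu_j(dx).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:paoi}.
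\end{IEEEproof}

\subsection{Validation}
Each row of $L_{h,j}$ has mass $\lambda_j\E Z_h^P/(1-\rho_{1:j-1})$ for $h\le J$. For $h=j$ this is below one, so the series in \eqref{eq:backward} converges geometrically.

As a check, take $J=1$ and $Z^P=Z^T=1$. Then $\nu_1$ is supported on $[0,1]$, and \eqref{eq:wait} gives the correct wait of zero. The approximation in \cite{Xu} gives $\lambda_1/(1-\lambda_1)$, so its error can be arbitrarily large for general service laws.

\section{Problem Formulation and Algorithm Design}
Call a priority system \emph{finite} if $\mathcal E$ is finite, the $\lambda_j$ are rational, and
\[
Q_a(x;\{y\},dt)=q_a(x,y)D_a(dt).
\]
Here $q_a$ is a rational matrix, and $D_a$ is either a point mass at a rational time (possibly zero) or an exponential law with rational rate. The buffers remain unbounded. The input lists these data, with rational numbers in binary and insertion vectors in unary.

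A \emph{cycle} starts with empty buffers and a given environment $x_0$. Unless it is killed, it \emph{returns} at the first later epoch with empty buffers and environment in a given set $\mathcal E_0$. Let $C$ be its number of moves, and let $b_j(t)$ be the content of buffer $j$. For given rational rewards $f(a,x,y)$, let $R$ be their sum over the cycle. In a regenerative system, stationary means are ratios of the cycle expectations computed below.

\begin{theorem}\label{th:alg}
Given a finite priority system, a number $H\ge\E C^3$ and $\delta\in(0,1)$, a deterministic algorithm computes the following within $\delta$:
\begin{enumerate}
\item $\E[R;\text{ the cycle returns}]$;
\item $\E\int b_j(t)\,dt$ over the cycle, for every $j$, provided that the cycle returns almost surely.
\end{enumerate}
Its number of bit operations is polynomial in the input length, $\log H$ and $\log(1/\delta)$.
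\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:alg}, which uses the next two subsections.
\end{IEEEproof}

\subsection{Preliminary on Algorithm Design}
Let $n\ge3$ be at least $|\mathcal E|$. For $\re s\ge0$, write $\hat K(s)=\int e^{-st}K(dt)$, a matrix indexed by $\mathcal E$. We use the maximum absolute row sum norm. The transform of $\Psi_{a,j}(X)$ is $\Phi_{a,j}(s,\hat X(s))$, where for a matrix $Y$
\begin{equation}\label{eq:Phi}
\Phi_{a,j}(s,Y)=\int K_{a,j-1}(dt)\,e^{-t[sI+\lambda_j(I-Y)]}\;Y^{m_j(a)}.
\end{equation}

Thus one value of $\hat K_{a,j}$ requires $\hat K_{a,j-1}$ at up to $n$ eigenvalues. Direct recursion can visit $n^J$ arguments. We want a short list of arguments for each level instead. This is possible if the eigenvalues stay in a sector whose angular distance from the imaginary axis is inverse polynomial. Losing even a constant factor of that distance at each level would defeat the method. The next lemma shows that nothing is lost.

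\begin{lemma}[Sector invariance]\label{lem:sector}
Let $X$ be a square matrix, of order at most $n$, of nonnegative measures on $[0,\infty)$ with row masses at most one. Let $0<\alpha\le\pi/n$, and put
\[
\Sigma_\alpha=\{0\}\cup\{z:|\arg z|\le\pi/2-\alpha\}.
\]
If $s\in\Sigma_\alpha\setminus\{0\}$, then every eigenvalue $\gamma$ of $\hat X(s)$ satisfies $1-\gamma\in\Sigma_\alpha$.
\end{lemma}
\begin{IEEEproof}
Since $|\gamma|\le1$, we have $\re(1-\gamma)\ge0$. Suppose the claim fails. Then $\gamma$ is not real. After conjugating $s$ and $\gamma$ if necessary, there is $\alpha'\in(0,\alpha)$ with
\begin{equation}\label{eq:bad}
-\pi/2\le\arg(1-\gamma)\le-\pi/2+\alpha'.
\end{equation}

Let $v$ be an eigenvector for $\gamma$. Let $\mathcal K\subset\mathbb C$ be the convex hull of the compact set consisting of $0$ and all points $e^{-st}v_y$, $t\ge0$. Then $e^{-st}\mathcal K\subset\mathcal K$. The eigenvalue equation gives $\gamma v_x\in\mathcal K$ for every $x$, and hence $\gamma\mathcal K\subset\mathcal K$.

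For $v_x\ne0$, the points $\gamma^kv_x$ meet every open half-plane bounded by a line through $0$, because $\gamma$ is not real. The support function
\[
p(\theta)=\max_{w\in\mathcal K}\re(we^{-i\theta})
\]
is therefore positive, Lipschitz and $2\pi$-periodic. For each $\theta$, choose a maximizer $w=e^{-st}v_y$, and put $\psi(\theta)=\arg(we^{-i\theta})\in(-\pi/2,\pi/2)$. Wherever $p$ is differentiable, $p'(\theta)=\im(we^{-i\theta})$. Consequently
\begin{equation}\label{eq:period}
\int_0^{2\pi}\tan\psi(\theta)\,d\theta=\int_0^{2\pi}(\log p)'(\theta)\,d\theta=0.
\end{equation}

We use two facts about $\psi$. First, $\gamma w\in\mathcal K$ gives $\re((1-\gamma)we^{-i\theta})\ge0$. By \eqref{eq:bad}, $\psi(\theta)\ge-\alpha'$.

Second, if the maximizer has $t>0$, differentiation in $t$ gives $\re(swe^{-i\theta})=0$, and so $|\psi(\theta)|\ge\pi/2-|\arg s|\ge\alpha$. Hence, whenever $|\psi(\theta)|<\alpha$, the maximizer is one of the points $v_y$ and $\psi(\theta)=\arg v_y-\theta$ modulo $2\pi$. The image of Lebesgue measure under $\psi$ therefore has density at most $n$ on $(-\alpha,\alpha)$.

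The function $\tan\psi-\tan\alpha'$ is negative only where $-\alpha'\le\psi<\alpha'$. It follows that
\begin{align*}
\int_0^{2\pi}(\tan\psi-\tan\alpha')\,d\theta&\ge n\int_{-\alpha'}^{\alpha'}(\tan u-\tan\alpha')\,du\\
&=-2n\alpha'\tan\alpha'.
\end{align*}
By \eqref{eq:period}, the left side equals $-2\pi\tan\alpha'$. Thus $n\alpha'\ge\pi$, which contradicts $\alpha'<\pi/n$.
\end{IEEEproof}

\subsection{Nested Contour Algorithm}
The basic task is to compute
\begin{equation}\label{eq:task}
\varphi=\E[e^{-s_0T};\text{ the cycle returns}],
\end{equation}
where $T$ is the cycle duration, $0<s_0<1$, and each move is killed with probability at least $\kappa>0$. Appendix~\ref{app:alg} reduces Theorem~\ref{th:alg} to this task.

Put $\varepsilon=\pi/(4nJ)$. For $0\le j\le J$, define
\begin{align*}
\alpha_j&=\pi/(4n)+j\varepsilon,\\
r_j&=\log(1/s_0)+(J-j)\big(1+\log(2n+2\Lambda)\big),\\
\mathcal U_j&=\{u:|\re u|\le r_j,\ |\im u|\le\pi/2-\alpha_j\}.
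\end{align*}
Let $\mathcal D_j=\exp\mathcal U_j$. These regions shrink as $j$ increases, and $s_0\in\mathcal D_J$.

Take $s\in\mathcal D_j$, $j\ge1$, and $Y=\hat X(s)$ with $X$ as in Lemma~\ref{lem:sector}. By that lemma, every eigenvalue $z$ of $sI+\lambda_j(I-Y)$ lies in $\Sigma_{\alpha_j}$. Also $|s|/(2n)\le\re s\le|z|\le|s|+2\Lambda$. Therefore
\begin{equation}\label{eq:margin}
\log z\in\mathcal U_{j-1},\qquad\operatorname{dist}(\log z,\partial\mathcal U_{j-1})\ge\varepsilon.
\end{equation}
Cauchy's formula now turns \eqref{eq:Phi} into
\begin{align}\label{eq:contour}
\Phi_{a,j}(s,Y)={}&\frac1{2\pi i}\oint_{\partial\mathcal D_{j-1}}\hat K_{a,j-1}(w)\nonumber\\
&\cdot\big[(w-s-\lambda_j)I+\lambda_jY\big]^{-1}dw\;Y^{m_j(a)}.
\end{align}
The same contour serves every $s\in\mathcal D_j$.

Divide $\partial\mathcal U_{j-1}$ into segments of length at most $\varepsilon/2$, and use $d$-point Gauss--Legendre quadrature on each, in the variable $u=\log w$. Let $\mathcal N_{j-1}\subset\partial\mathcal D_{j-1}$ be the resulting nodes, and put $\mathcal N_J=\{s_0\}$. Let $\tilde\Phi_{a,j}$ denote the quadrature version of \eqref{eq:contour}, evaluated with the stored values of $\hat K_{a,j-1}$. Algorithm~\ref{alg:main} gives the procedure. The parameters $d$ and $N$ and the working precision are chosen in Appendix~\ref{app:alg}.

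\begin{algorithm}
\caption{Nested contour algorithm.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Store $\hat K_{a,0}(s)=\hat Q_a(s)$ for all $a$ and $s\in\mathcal N_0$.
\FOR{$j=1,\dots,J$ and each $s\in\mathcal N_j$}
\STATE Put $\tilde F(Y)=\sum_{h(a)=j}\tilde\Phi_{a,j}(s,Y)$ and $Y=0$.
\STATE Repeat $N$ times: $Y\leftarrow Y+(I-\tilde F'(Y))^{-1}(\tilde F(Y)-Y)$.
\STATE Store $\hat K_{a,j}(s)=\tilde\Phi_{a,j}(s,Y)$ for all $a$ with $h(a)\ge j$.
\ENDFOR
\STATE Put $P=\sum_{h(a)=J+1}\hat K_{a,J}(s_0)$. Obtain $P^\circ$ by setting the columns of $P$ in $\mathcal E_0$ to zero.
\STATE Output entry $x_0$ of $(I-P^\circ)^{-1}P\mathbf 1_{\mathcal E_0}$.
\end{algorithmic}
\end{algorithm}

\subsection{Applications and Discussions}
Mixtures of Erlang laws with a common rate are weakly dense among laws on $[0,\infty)$. We use them to describe the transmitter by its number of remaining phases.

\begin{corollary}\label{cor:tandem}
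Consider the stable tandem, with time scaled so that $\Lambda=1$. Let each $Z_j^P$ be a constant $p_j$, and let each $Z_j^T$ be a finite mixture of Erlang laws with phase rate $\mu$. Let all data be rational. Suppose $\beta\ge2$ bounds the $p_j$, $\mu$, the Erlang orders, $1/(1-\rho_P)$ and $1/(1-\rho_T)$. Then all $A_j$ can be computed within $\delta$ in deterministic time polynomial in $J$, $\beta$, the input length and $\log(1/\delta)$.
\end{corollary}

In \emph{slotted SRPT} on $c$ servers, jobs of sizes $1,\dots,J$ arrive by independent Poisson processes. At each integer time, the $c$ jobs of least remaining size, or all jobs if there are fewer, are chosen to receive one unit of service.

\begin{corollary}\label{cor:multi}
Fix $c$. For rational rates given in binary and any load below one, the following can be computed within $\delta$ in deterministic time polynomial in $J$, the input length and $\log(1/\delta)$:
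\begin{enumerate}
\item the mean response time of every class in the $M/M/c$ queue with $J$ classes and class-dependent service rates, under preemptive-resume or non-preemptive priority;
\item the mean response time under slotted SRPT on $c$ servers.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}[Proof of Corollaries \ref{cor:tandem} and \ref{cor:multi}]
See Appendix~\ref{app:cor}.
\end{IEEEproof}

In Corollary~\ref{cor:multi}, the time depends only polylogarithmically on the inverse load gap. In Corollary~\ref{cor:tandem} the dependence is polynomial, because the transmitter's backlog must be truncated to obtain a finite environment.

Finally, the restriction on insertions is essential.
\begin{proposition}
Without \eqref{eq:push}, the first task of Theorem~\ref{th:alg} is \#P-hard, even if $C$ is polynomially bounded.
\end{proposition}
\begin{IEEEproof}
Take a 3-CNF formula with $v$ variables and $k$ clauses. Use $k+1$ buffers, zero arrival rates, zero durations and $\mathcal E_0=\mathcal E$. The first move inserts a packet into buffer 1. Each of the next $v$ moves draws a fair truth value for the next variable, and inserts a packet into buffer $i+1$ for each clause $i$ that this value satisfies. Each of these moves except the last also refills buffer 1.

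The clause packets are then removed in order. A counter in the environment advances from $i-1$ to $i$ when a packet of clause $i$ is removed, and reaching $k$ earns reward one. We have $C\le1+v+3k$, and $2^v\E R$ is the number of satisfying assignments. Taking $\delta=2^{-v-2}$ recovers this number, whose computation is \#P-hard \cite{Valiant}.
\end{IEEEproof}

\section{Conclusions}
For independent Poisson sensors, we obtained the exact average PAoI of a stable priority processor followed by an FCFS transmitter. With a finite environment and deterministic or exponential steps, the underlying recursion can be evaluated in time polynomial in the input length, the number of digits and the logarithm of a cycle moment bound. This covers multi-class $M/M/c$ priority queues and slotted SRPT for fixed $c$.

Two questions remain open. One is whether the tandem can also be evaluated in time polylogarithmic in the inverse load gaps. The other is whether the exact min-max PAoI can be optimized over the update rates in polynomial time when $J$ is part of the input.

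\appendices
\section{Proof of Theorem~\ref{th:elim}}\label{app:elim}
Every move after the first in a $j$-passage has level at most $j$. Such a move neither reads a buffer $i>j$ nor, by \eqref{eq:push}, inserts into one. Moves at level $j$ do not depend on how many packets buffer $j$ holds. Hence the law of the passage does not depend on the initial buffer contents. The passage is also independent of the arrival processes of classes $i>j$.

Consider the $(j-1)$-passage begun by a move $a$ with $h(a)\ge j$. Given its duration $t$ and final environment, the number $k$ of class-$j$ arrivals during it is Poisson with mean $\lambda_jt$. Only its first move inserts into buffer $j$. So at its end, buffer $j$ exceeds the target of the $j$-passage by $k+m_j(a)$.

Between successive epochs at which buffers $1,\dots,j-1$ are empty, buffer $j$ decreases by at most one. The excess is therefore removed by exactly $k+m_j(a)$ successive $j$-passages begun at level $j$. The strong Markov property gives \eqref{eq:forward}.

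Call the first moves of these passages the \emph{children} of $a$ at level $j$. This arranges the level-$j$ moves of a passage in a tree. Iterating the equation for $G_j$ from zero adds the trees in order of height. Every passage that ends has a finite tree, so the iterates increase to $G_j$. They are bounded by every nonnegative solution, which proves (a).

For (b), child number $u+1$ starts after the parent's $(j-1)$-passage and $u$ further passages with kernel $G_j$. Thus $L_{h,j}(x;dy)$ is the expected number of level-$j$ children, starting in $dy$, of a move made at level $h$ from $x$. Every level-$j$ move in a round has exactly one parent, which is earlier and has level at least $j$. Its chain of ancestors reaches a level above $j$ after finitely many steps. Summing over that level and the number of steps gives \eqref{eq:backward}.

\section{Proof of Theorem~\ref{th:paoi}}\label{app:paoi}
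Let $X_k$ be the transmitter's backlog at the start of the $k$th busy period of the processor. Let $B_k$ be the length of that period, $I_k$ the following idle time, and $\Gamma_k$ the transmission work brought during it. By Theorem~\ref{th:elim}, $(X_k)$ has transition kernel $\bar K_{J+1,J}\Theta$. The reflection formula gives
\[
X_{k+1}=\max(X_k+\xi_k,\,Y_k),\qquad\xi_k=\Gamma_k-B_k-I_k,
\]
where $Y_k\in[0,\Gamma_k]$ is the value obtained from $X_k=0$.

The processor does not depend on the transmitter, so the inputs of successive periods are i.i.d. Renewal-reward gives $\E\Gamma_k=\rho_T\E(B_k+I_k)<\infty$, and hence $\E\xi_k<0$. As in \cite{Loynes},
\[
X_k^*=\sup_{i<k}\,(Y_i+\xi_{i+1}+\dots+\xi_{k-1})
\]
is finite almost surely and is a stationary ergodic solution. Any two solutions eventually coincide, since the partial sums of $\xi_k$ tend to $-\infty$. So the invariant law $\nu$ is unique, and long-run averages are ratios of expectations over a busy period started from $\nu$.

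A packet of $S_j$ is either the first of its busy period, which has probability $\lambda_j/\Lambda$, or is processed by a level-$j$ move. The expected counting measure of the backlogs at which such packets start is therefore $(\lambda_j/\Lambda)\nu+\pi_j$. Its mass is the mean number of $S_j$ packets in a busy period, namely $\lambda_j/(\Lambda(1-\rho_P))$. Normalization gives $\nu_j$. A packet started at backlog $x$ waits $(x-Z_j^P)^+$ at the transmitter, and its processing time is independent of $x$. This proves the theorem.

\section{Proof of Theorem~\ref{th:alg}}\label{app:alg}
\subsection{Reduction to \eqref{eq:task}}
Let $t_1(a)$ and $t_2(a)$ be the first two moments of $D_a$. Multiplying every $q_a$ by $1-\kappa$ and discounting at rate $s_0$ changes the return probability by at most $(\kappa+s_0\max t_1)H$. So an algorithm for \eqref{eq:task} that is polynomial in $\log(1/\kappa)$ and $\log(1/s_0)$ computes return probabilities in the required time.

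For rewards, treat positive and negative parts separately, and assume $f\ge0$. Multiply $q_a(x,y)$ by $1-\omega f(a,x,y)$, with $\omega>0$ small. Along a cycle,
\[
1-\omega R\le\prod(1-\omega f)\le1-\omega R+\omega^2R^2/2.
\]
The decrease in the return probability, divided by $\omega$, is thus within $\omega H\max f^2$ of $\E[R;\text{return}]$. A value of $\omega$ with polynomially many bits suffices.

For the second task, let $a_1,\dots,a_C$ be the moves of the cycle. Let $b^{(i)}$ be the content of buffer $j$ just after the removal and insertions of move $i$. Given the history up to that point, the expected area during move $i$ is $b^{(i)}t_1(a_i)+\lambda_jt_2(a_i)/2$. Put
\[
g(a)=\mathbf 1\{h(a)=j\}-m_j(a)-\lambda_jt_1(a).
\]
The buffer is empty when the cycle returns. Counting its later arrivals and departures shows that $b^{(i)}+\lambda_jt_1(a_i)$ is the conditional expectation of $\sum_{k>i}g(a_k)$. Hence
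\begin{align*}
\E\int b_j\,dt={}&\lambda_j\E\sum_i\big(t_2(a_i)/2-t_1(a_i)^2\big)\\
&+\E\sum_{i<k}t_1(a_i)g(a_k).
\end{align*}
The first term is an expected reward. For the second, add a flag to the environment. It starts down, move $a$ raises it with probability $\omega t_1(a)$, and it then stays up. Give reward $g(a)/\omega$ to moves that start with the flag up. The expected reward differs from the second term by at most $\omega\max|g|\max t_1^2\,\E C^3$. Again $\omega$ needs only polynomially many bits.

It remains to analyze Algorithm~\ref{alg:main}. Below, $M$ denotes bounds whose logarithm is polynomial in the input length, $\log(1/\kappa)$ and $\log(1/s_0)$. These bounds concern exact quantities. They are uniform in $j$ and do not depend on the working precision or on $d$.

\subsection{Exact Newton Iterates}
Fix $j$ and write $G=G_j$. Its equation has the form $G=F(G)$, where $F(X)=\sum_kB_k*X^{*k}$ has nonnegative coefficients. The derivative is
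\[
F'(X)\Delta=\sum_k\ \sum_{u+v=k-1}B_k*X^{*u}*\Delta*X^{*v}.
\]
For $0\le X\le G$ and $\Delta\ge0$, the vector of row masses of $F'(X)\Delta$ is at most $L_{j,j}$ times that of $\Delta$. The vector $\sum_rL_{j,j}^r\mathbf 1$ counts the expected level-$j$ moves in a passage, so its entries are at most $1/\kappa$. Transforms are dominated entrywise by masses. Writing $F_s$ for the transformed map, we get
\begin{equation}\label{eq:inverse}
\big\|(I-F_s'(\hat X(s)))^{-1}\big\|\le1/\kappa\qquad(\re s>0).
\end{equation}

Define kernels by $X_0=0$ and $X_{i+1}=X_i+\Delta_i$, where
\[
\Delta_i=\sum_{r\ge0}F'(X_i)^r(F(X_i)-X_i).
\]
We claim that $X_i\le F(X_i)$ and $X_i\le G$. Assume this for $i$. Then $\Delta_i\ge0$, and
\[
F(X_i+\Delta_i)\ge F(X_i)+F'(X_i)\Delta_i=X_{i+1}.
\]
Also $G-X_i\ge F(X_i)-X_i+F'(X_i)(G-X_i)$. Iterating this inequality gives $G-X_i\ge\Delta_i$, which proves the claim.

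The matrices $\hat X_i(s)$ are the Newton iterates of $F_s$ from zero. Since $0\le X_i\le G$, \emph{both Lemma~\ref{lem:sector} and \eqref{eq:inverse} apply to every iterate}, including at complex $s$.

For $s\in\mathcal D_j$, the error at $s$ is dominated by the error at $\re s\ge1/M$. In the rest of this subsection, evaluate all kernels at $\re s$ and omit the hats. With $E_i=G-X_i\ge0$,
\begin{equation}\label{eq:newton}
(I-F'(X_i))E_{i+1}=\int_0^1\big(F'(X_i+uE_i)-F'(X_i)\big)E_i\,du.
\end{equation}
The integrand is entrywise convex in $u$ and vanishes at zero. So the right side is at most $\frac12(F'(G)-F'(X_i))E_i$.

Let $U$ be the all-ones matrix and put $V=(I-F'(G))^{-1}U$. Then $E_0\le U\le V$, $F'(G)V\le V$ and $\|V\|\le n/\kappa$. If $E_i\le2^{-i}V$, the right side of \eqref{eq:newton} is at most $2^{-i-1}(I-F'(X_i))V$. The inverse of $I-F'(X_i)$ is nonnegative, so $E_{i+1}\le2^{-i-1}V$.

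The second derivative of $F$ on substochastic matrices has norm at most
\[
\max_a\sup_{t\ge0}e^{-t\re s}\,\E\big(m_j(a)+\operatorname{Poisson}(\lambda_jt)\big)^2\le M.
\]
Hence \eqref{eq:inverse} and \eqref{eq:newton} also give $\|E_{i+1}\|\le M\|E_i\|^2$. After $O(\log M)$ halvings, convergence is quadratic. The error is therefore at most $\eta$ after
\begin{equation}\label{eq:steps}
N=O\big(\log M+\log\log(1/\eta)\big)
\end{equation}
iterations.

\subsection{Quadrature and Rounding Errors}
Fix $s\in\mathcal D_j$, and let $Y_*$ be $\hat G_j(s)$ or one of the iterates $\hat X_i(s)$. Take $w=e^u$ with $u$ within $\varepsilon/2$ of $\partial\mathcal U_{j-1}$. Then $\re w>0$, so $\|\hat K_{a,j-1}(w)\|\le1$.

By \eqref{eq:margin}, $w$ is at distance at least $1/M$ from every eigenvalue of $sI+\lambda_j(I-Y_*)$. Cramer's rule bounds the inverse in \eqref{eq:contour} by $M$. A Neumann series extends this bound to all $Y$ in a ball of radius $1/M$ about $Y_*$. On that ball, \eqref{eq:contour} remains valid, analytic in $Y$ and bounded by $M$.

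On each quadrature segment, the integrand is analytic and bounded by $M$ in the disc of radius $\varepsilon/2$ about the midpoint. The segment lies within half that radius. Its Taylor polynomial of degree $d$ thus has error at most $M2^{-d}$. The Gauss rule integrates this polynomial exactly. Its weights are positive and sum to the segment length, so errors in stored values are amplified by at most $M$, whatever $d$ is.

Take $d=\lceil\log_2(1/\eta)\rceil$, and let $e_{j-1}$ be the largest error in the values stored at level $j-1$. Throughout the ball,
\[
\|\tilde\Phi_{a,j}(s,Y)-\Phi_{a,j}(s,Y)\|\le M(e_{j-1}+\eta).
\]
Cauchy's estimate gives a bound of the same form for the derivatives on a ball of half the radius.

By \eqref{eq:inverse}, after shrinking the radius to another $1/M$, the exact Newton map is $M$-Lipschitz about each iterate. If $e_{j-1}+\eta\le1/M$, the computed Newton map differs from it there by at most $M(e_{j-1}+\eta)$. Induction over the $N$ iterations, followed by the final evaluation of $\tilde\Phi_{a,j}$, gives
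\[
e_j\le M^{O(N)}(e_{j-1}+\eta),
\]
as long as the right side is below $1/M$. With $e_0\le\eta$, we obtain $e_J\le M^{O(NJ)}\eta$. The last two lines of the algorithm compute \eqref{eq:task} by summing over rounds. Since $\|P\|\le1-\kappa$, they amplify errors by at most $M$.

By \eqref{eq:steps}, $N$ grows only as $\log\log(1/\eta)$. We can therefore choose $\log(1/\eta)$ polynomial in $J$, $\log M$ and $\log(1/\delta)$ so that every error is below $\min(\delta,1/M)$. There are then polynomially many nodes and iterations. Each iteration inverts polynomially many matrices of order at most $n^2$, whose norms and inverse norms are at most $M$. These operations, the initial transforms, and the Gauss nodes and weights can all be computed to the required accuracy with polynomially many bit operations. This proves Theorem~\ref{th:alg}.

\section{Proof of Corollaries~\ref{cor:tandem} and \ref{cor:multi}}\label{app:cor}
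We use two standard drift estimates.
\begin{lemma}\label{lem:drift}
(a) If $\E\xi\le-d<0$ and $\E e^{|\xi|/g}\le2$, then $\zeta=d/(2g^2)$ satisfies $\zeta\le1/g$ and $\E e^{\zeta\xi}\le1-d^2/(4g^2)$.

(b) Let a Markov chain with kernel $P$ start in a set $\mathcal B$. Let $V\ge1$ satisfy $PV\le(1-\chi)V$ outside $\mathcal B$ and $PV\le b$ on $\mathcal B$. Suppose that from every state of $\mathcal B$, the cycle ends within $\ell$ steps with probability at least $q$. Then each fixed moment of its length is bounded by a polynomial in $b$, $1/\chi$, $\ell$ and $1/q$.
\end{lemma}
\begin{IEEEproof}
For (a), note that $d\le\E|\xi|\le g$. Expanding the exponential gives $\E e^{\zeta\xi}\le1-\zeta d+\zeta^2g^2$.

For (b), given the past, the gap between two visits to $\mathcal B$ exceeds $k$ with probability at most $b(1-\chi)^{k-1}$. The cycle contains more than $k\ell$ visits with probability at most $(1-q)^k$. Apply Minkowski's inequality to the sum of the gaps.
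\end{IEEEproof}

\subsection{The Tandem}
Let $x$ count the exponential phases waiting or in service at the transmitter. A level-$h$ move, $h\le J$, lasts $p_h$. It replaces $x$ by $x'=(x-\operatorname{Poisson}(\mu p_h))^+$ and then adds the phases of the new packet. Use a separate move for each Erlang order, so that $x'$ is determined by the move and the new environment. The packet's conditional mean wait is $x'/\mu$.

A level-$(J+1)$ move has duration zero and selects the next event of an idle period. If $x>0$, it completes a phase with probability $\mu/(\mu+1)$. Otherwise it inserts a packet, of class $i$ with conditional probability $\lambda_i$. Take $x_0=0$ and $\mathcal E_0=\{0\}$.

By regeneration, $\E W_j^T$ is the ratio of two expected cycle rewards: the total conditional mean wait of the $S_j$ packets, and their number. The denominator is at least $\lambda_j$. We show that $x$ can be truncated at a polynomial level. Here $\poly$ denotes a polynomial in $\beta$.

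Let $U_k$ be the number of packets in the $k$th busy period. Its law does not depend on the service order. Under FCFS, the numbers of arrivals during successive services are i.i.d., have mean $\rho_P$, and are dominated by $\operatorname{Poisson}(\beta)$. Lemma~\ref{lem:drift}(a) gives $\Prob(U_k>u)\le e^{-u/\poly}$.

This busy period brings $\Gamma_k\le\beta U_k$ phases. Let $O_k$ count the points of the rate-$\mu$ clock of potential phase completions during it and the following idle period. Then $\E e^{(\Gamma_k+O_k)/g}\le2$ for some $g=\poly$. Since $\rho_T<1$ forces $\mu>1$,
\[
\E(\Gamma_k-O_k)=-\mu\frac{1-\rho_T}{1-\rho_P}\le-\frac1\beta.
\]
The phase counts $X_k$ at the starts of busy periods satisfy
\[
X_{k+1}\le\max(X_k+\Gamma_k-O_k,\ \Gamma_k).
\]
So $V(x)=e^{\zeta x}$ satisfies $PV\le(1-\chi)V+2$, with $1/\zeta$ and $1/\chi$ at most $\poly$.

Apply Lemma~\ref{lem:drift}(b), with $\chi/2$ in place of $\chi$, to $\mathcal B=\{V\le4/\chi\}$. On this set $x\le\poly$. A busy period with one packet, followed by a complete drain, has probability at least $e^{-\beta}2^{-x-\beta}$. Hence the number $\tau$ of busy periods in a cycle has every fixed moment at most $2^{\poly}$.

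By Minkowski's inequality, the same holds for the number $U$ of packets in a cycle, because $U_k$ is independent of $\{\tau\ge k\}$. We have $C\le(\beta+2)U$, and each reward is at most $\beta U^2$. So we may take $\log H=\poly$.

Kill the system when $x$ exceeds $x_{\max}$. The drift inequality bounds the stationary mean of $V$ by $2/\chi$. By the regenerative formula for the stationary law, the killing probability in a cycle is at most
\[
\E\sum_{k\le\tau}\mathbf 1\{X_k+\Gamma_k>x_{\max}\}\le\E\tau\cdot\frac4\chi\,e^{-\zeta x_{\max}}.
\]
Cauchy--Schwarz shows that the lost reward is at most $2^{\poly}e^{-\zeta x_{\max}/2}$. So $x_{\max}$ can be polynomial in $\beta$, the input length and $\log(1/\delta)$.

Finally, round the Poisson probabilities down to rationals, losing mass at most $\eta$ in each move. This kills the cycle with additional probability at most $\eta\E C$, and Cauchy--Schwarz again controls the lost reward. Theorem~\ref{th:alg} and \eqref{eq:paoi} prove Corollary~\ref{cor:tandem}.

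\subsection{Multi-Server Queues}
In the $M/M/c$ queue, scale time so that the largest service rate $\mu_j$ is one. In each construction below, the environment is a multiset of fewer than $c$ classes, and a cycle runs between epochs with empty buffers and empty environment. Unreachable combinations of level and environment are given no moves.

\emph{Preemptive priority.} Generate potential completions by a Poisson clock of rate $c$. At a tick, use moves of duration zero to transfer jobs to the environment, until the $c$th job is removed or the buffers are empty. The removed jobs are exactly those in service.

The last move completes at most one of them, choosing each class-$i$ job with probability $\mu_i/c$. It reinserts the others, clears the environment, and lasts an exponential time of rate $c$. Jobs were removed in priority order, so \eqref{eq:push} holds. The buffers hold all jobs whenever time passes. The mean response time of class $j$ is therefore $\E\int b_j\,dt$ divided by the expected number of class-$j$ completions.

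\emph{Non-preemptive priority.} The environment holds the jobs in service. A move of level $h\le J$ adds the removed job to them. If all servers are then busy, it lasts until the next completion and deletes the completed job. Otherwise it has duration zero.

A move of level $J+1$ has duration zero and selects the next event in proportion to its rate. It either deletes a completed job or inserts an arrival. No job waits during the time thus omitted. The same ratio as above now gives the mean wait, and we add $1/\mu_j$.

\emph{Slotted SRPT.} Buffer $j$ holds the jobs of remaining size $j$. Remove up to $c$ jobs as in the preemptive case. Reduce their sizes by one, reinsert the unfinished ones, and let one time unit pass. Again \eqref{eq:push} holds. A job is outside the buffers only in its last slot. So the mean response time is one plus $\sum_j\E\int b_j\,dt$ divided by the expected number of completions.

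For fixed $c$, each description has polynomial length. It remains to bound $H$. Let $\rho$ be the load per server. Let $\beta\ge2$ bound $J$, $1/(1-\rho)$ and, in the exponential models, all $1/\mu_j$. Then $\log\beta$ is polynomial in the input length. In each model $\Lambda<c$. Let $\mathcal B$ be the set of states with at most $c$ jobs.

In the exponential models, uniformize at rate $\Lambda+c$, and let $w$ be the sum of $1/\mu_j$ over the jobs present. Its increments have absolute value at most $\beta$. Outside $\mathcal B$, their conditional mean is at most $-(1-\rho)/2$. From $\mathcal B$, the cycle ends within $c+1$ steps with probability at least $(2c\beta)^{-c-1}$. In the non-preemptive model, we start counting steps after the first arrival.

For SRPT, use slots as steps and let $w$ be the total remaining size. Outside $\mathcal B$, its increment has mean $-c(1-\rho)$. Its absolute increment is always dominated by $c+J\operatorname{Poisson}(c)$. From $\mathcal B$, the cycle ends within $J+1$ slots if there are no arrivals, which has probability at least $e^{-c(J+1)}$.

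In every case, $w\le c\beta$ on $\mathcal B$, and a step uses at most $c+1$ moves. Lemma~\ref{lem:drift} with $V=e^{\zeta w}$ gives a bound $H$ whose logarithm is polynomial in $J$ and $\log\beta$. The denominators of the ratios above are at least $\lambda_j/(\Lambda+c)$ in the exponential models, and at least $1-e^{-\Lambda}$ for SRPT. The numerators have polynomially bounded logarithms. Polynomially many extra digits in Theorem~\ref{th:alg} therefore give each ratio within $\delta$. This proves Corollary~\ref{cor:multi}.

\begin{thebibliography}{99}
\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{Costa} M. Costa, M. Codreanu, and A. Ephremides, ``Age of information with packet management,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{Xu} C. Xu, H. H. Yang, X. Wang, and T. Q. S. Quek, ``Optimizing information freshness in computing enabled IoT networks,'' arXiv:1910.05578, 2019.
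\bibitem{Huang} L. Huang and E. Modiano, ``Optimizing age-of-information in a multi-class queueing system,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{XuGautam} J. Xu and N. Gautam, ``Peak age of information in priority queueing systems,'' arXiv:1906.12278, 2019.
\bibitem{Cobham} A. Cobham, ``Priority assignment in waiting line problems,'' \emph{Oper. Res.}, vol. 2, 1954.
\bibitem{Blanc} J. P. C. Blanc, R. Iasnogorodski, and P. Nain, ``Analysis of the $M/GI/1\to\cdot/M/1$ queueing model,'' \emph{Queueing Syst.}, vol. 3, 1988.
\bibitem{Ciucu} F. Ciucu and S. Mehri, ``Poly-exp bounds in tandem queues,'' arXiv:2304.10162, 2023.
\bibitem{Gail} H. R. Gail, S. L. Hantler, and B. A. Taylor, ``Analysis of a non-preemptive priority multiserver queue,'' \emph{Adv. Appl. Probab.}, vol. 20, 1988.
\bibitem{Wang} J. Wang, O. Baron, and A. Scheller-Wolf, ``$M/M/c$ queue with two priority classes,'' \emph{Oper. Res.}, vol. 63, 2015.
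\bibitem{Selen} J. Selen and B. Fralix, ``Time-dependent analysis of an $M/M/c$ preemptive priority system with two priority classes,'' arXiv:1607.08722, 2016.
\bibitem{Sleptchenko} A. Sleptchenko, J. Selen, I. Adan, and G.-J. van Houtum, ``Joint queue length distribution of multi-class, single server queues with preemptive priorities,'' arXiv:1411.3176, 2014.
\bibitem{Zuk} J. Zuk and D. Kirszenblat, ``Joint queue-length distribution for the non-preemptive multi-server multi-level Markovian priority queue,'' arXiv:2311.01641, 2023.
\bibitem{Grosof} I. Grosof, Z. Scully, and M. Harchol-Balter, ``SRPT for multiserver systems,'' arXiv:1805.07686, 2018.
\bibitem{RDR} M. Harchol-Balter, T. Osogami, A. Scheller-Wolf, and A. Wierman, ``Multi-server queueing systems with multiple priority classes,'' \emph{Queueing Syst.}, vol. 51, 2005.
\bibitem{Jaiswal} N. K. Jaiswal, \emph{Priority Queues}. Academic Press, 1968.
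\bibitem{Neuts} M. F. Neuts, \emph{Structured Stochastic Matrices of M/G/1 Type and Their Applications}. Marcel Dekker, 1989.
\bibitem{SEY} A. Stewart, K. Etessami, and M. Yannakakis, ``Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata,'' \emph{J. ACM}, vol. 62, 2015.
\bibitem{EKL} J. Esparza, S. Kiefer, and M. Luttenberger, ``Computing the least fixed point of positive polynomial systems,'' \emph{SIAM J. Comput.}, vol. 39, 2010.
\bibitem{HHT} N. Hale, N. J. Higham, and L. N. Trefethen, ``Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals,'' \emph{SIAM J. Numer. Anal.}, vol. 46, 2008.
\bibitem{DD} N. Dmitriev and E. Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 10, 1946.
\bibitem{SSV} R. L. Schilling, R. Song, and Z. Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter, 2012.
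\bibitem{Valiant} L. G. Valiant, ``The complexity of enumeration and reliability problems,'' \emph{SIAM J. Comput.}, vol. 8, 1979.
\bibitem{Loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, 1962.
\end{thebibliography}
\end{document}
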